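\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}
  \item[({\bf A\arabic{hypA}})]}{\end{itemize}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\begin{center}
{\Large \textbf{Marginal Likelihood Computation for Well-Specified Hidden Markov Models via Weak Density Estimation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The backward filter of the generalized two-filter decomposition needs a sequence of artificial densities, and the ideal
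ones are unknown. We show that they can be learned from the output of the backward filter itself. Suppose that the data come
from the model, that the model densities can be evaluated and that no single observation is too informative. Suppose also
that some density estimator, given samples from any sizeable part of the true filtering law of two consecutive states,
returns a tractable density which has non-negligible overlap with that part. We then construct a non-negative unbiased estimate of
the marginal likelihood with expected relative error $\varepsilon$, at a cost polynomial in the number of observations,
$1/\varepsilon$ and the constants in the assumptions. No mixing condition is used. In particular, the cost is polynomial in the
dimension if the two-state laws are within polynomial $\chi^2$ divergence of Gaussian or tree-structured laws and each observation
has polynomial $\chi^2$ information. Under the same assumptions, forward-only methods can need exponential cost. The degree of our
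polynomial is large, so this is a tractability result.
\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) consists of an unobserved Markov chain $\{X_n\}_{n\geq1}$, whose states have $d$ coordinates, and of
observations $\{Y_n\}_{n\geq 1}$. The chain has initial density $f_1(x)$ and transition densities $f_{n+1}(x'|x)$. Given the past and
$X_n=x$, the observation $Y_n$ has density $g_n(y|x)$. The coordinates take values in standard Borel spaces and $dx$ is a $\sigma$-finite
product measure. We suppose that $f_n$ can be simulated and that $f_n$ and $g_n$ can be evaluated. The objective is to compute the
marginal likelihood $Z_T=p(y_{1:T})$.

Sequential Monte Carlo (SMC) gives an unbiased estimate of $Z_T$ \cite{delmoral}. Its relative variance is linear in $T$ under mixing
conditions \cite{cerou}, with a constant which is typically exponential in $d$ \cite{rvh}. The generalized two-filter decomposition
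\cite{briers,nguyen} adds a filter that runs backward in time and depends on artificial densities $\xi_n$. Persing and Jasra \cite{pj}
used it to estimate $Z_T$. In a linear Gaussian example they took $\xi_n$ to be the exact predictor $p(x_n|y_{1:n-1})$, with optimal proposals,
and the backward weights did not degenerate at all. They ended by suggesting that one approximate the predictors in a forward pass and
rely on the backward filter. This raises a general question. If the true filtering laws are roughly of a form that we can
fit to samples, can the likelihood be computed efficiently?

The difficulty is that samples from the true filter are not available. Each fit has to be made from the previous one, and it inherits
the errors of that fit. Existing analyses deal with this by assumption. In \cite{bk} the chain mixes and every projection is assumed to
add little error. In \cite{zhao}, where laws of consecutive states are fitted by tensor trains and then used for backward importance
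sampling, the error is bounded in terms of how well each propagated \emph{approximation} is fitted. The bounds for learned
twisting functions in \cite{heng} are of a similar kind; see \cite{campbell,gjl,procope} for related algorithms. The analysis of the ensemble
Kalman filter in \cite{chsv} does place its assumption on the true filter. However, it iterates Lipschitz bounds over time, and the
error it controls does not vanish as the computational effort grows. Outside filtering, it is known that rough value functions suffice for
sampling on a tree once they are supplied \cite{sj,rohatgi}, and that log-linear ones can be learned \cite{fmr}. We know of no
polynomial guarantee for HMMs which needs only a rough fit to the true filter, by a general estimator. In this article we:
\begin{enumerate}
\item{Give an algorithm which learns the $\xi_n$ and the backward proposals from the output of the backward filter, using a density estimator as a black box.}
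\item{Prove that its estimate of $Z_T$ is unbiased for all data. For data from the model it is accurate at polynomial cost, provided that each
observation has bounded information and that the estimator works weakly on parts of the true laws of $(X_n,X_{n+1})$ given $y_{1:n}$.
Neither mixing nor filter stability is assumed.}
\item{Deduce, for such data and observations, algorithms polynomial in $d$ and $T$ when these laws are roughly Gaussian, roughly tree-structured or
approximately Markov along a line of sites.}
\item{Show by exponential lower bounds that one cannot dispense with the backward pass, with the use of pairs of states, or with an assumption on the data.}
\end{enumerate}
Two ideas are borrowed from elsewhere. One is boosting by filtering \cite{schapire}; boosting was used to build mixtures of generative models in
\cite{adagan}. The other is to let a sampler driven by rough weights produce the next set of weights, as in \cite{jsv}.

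Section \ref{sec:main} contains the algorithm and the main theorem. Section \ref{sec:examples} gives the examples and the lower bounds, and
Section \ref{sec:discussion} lists what remains open. All proofs are in the appendix.

\section{SMC with Learned Artificial Densities}\label{sec:main}

\subsection{Backward SMC Algorithm}

We allow $f_n$ and $g_n$ to depend on $y_{1:n-1}$. We also allow a transition to move only a known subset of the coordinates,
possibly the empty one. In that case a pair $z=(x,x')$ of consecutive states is identified with its distinct coordinates, and $dz$ is the product measure
on them. Conditional densities of one state given the other, and the corresponding integrals, then refer to the moving coordinates only. Thus static
parameters may be part of the state, and a large observation may be read one coordinate at a time while the state rests.

Write $Z_0=1$, $Z_n=p(y_{1:n})$ and $c_n=Z_n/Z_{n-1}$, and let $\alpha_n(x)=p(x_n=x|y_{1:n-1})$ be the predictor. The \emph{pair law} is the density of
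$(X_n,X_{n+1})$ given $y_{1:n}$:
$$
\rho_n(x,x')=\alpha_n(x)g_n(y_n|x)f_{n+1}(x'|x)/c_n .
$$
Call a probability density on pairs \emph{tractable} if we can evaluate it and its $x'$-marginal, and can simulate from this marginal and from
the conditional law of $x$ given $x'$. Finite mixtures of tractable densities are tractable. For each $n$ we fix a strictly positive
tractable density $a_n^0$, for instance a Gaussian or uniform one.

Suppose that strictly positive tractable densities $a_1,\dots,a_{t-1}$ are given. Set $\xi_1=f_1$ and factorize
$$
a_n(x,x')=\xi_{n+1}(x')\,q_n(x|x').
$$
The backward filter of \cite{briers}, started from a point $x$ at time $t$, is as follows.
\begin{itemize}
\item{Step 1: Set $x_t^i=x$ and $W_t^i=1$ for $i\in\{1,\dots,N\}$.}
\item{Step 2: For $n=t-1,\dots,1$, and independently for each $i$, select a parent $\check x^i$ among the $x_{n+1}^j$ with probabilities proportional
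to $W_{n+1}^j$, draw $x_n^i\sim q_n(\cdot|\check x^i)$ and set
$$
W_n^i=\frac{\xi_n(x_n^i)\,g_n(y_n|x_n^i)\,f_{n+1}(\check x^i|x_n^i)}{a_n(x_n^i,\check x^i)}.
$$
If all the weights vanish, stop and return $0$.}
\item{Step 3: Return $w_t(x)=g_t(y_t|x)\prod_{n=1}^{t-1}\big(\frac1N\sum_{i=1}^NW_n^i\big)$.}
\end{itemize}
A run also yields a path, namely the lineage of a particle at time $1$ selected in proportion to $W_1^i$.
For $z=(x,x')$ put $h_t(z)=\xi_t(x)f_{t+1}(x'|x)$. The factors $\xi_n$ telescope, so the unbiasedness of SMC \cite{delmoral} gives
\begin{equation}\label{eq:unbiased}
h_t(z)\,\E[w_t(x)]=Z_t\,\rho_t(z).
\end{equation}
The backward filter therefore evaluates the next pair law without bias, up to its normalizing constant, however poor the earlier fits are.

\subsection{Learning the Artificial Densities}\label{sec:learning}

Fix $T$, $\delta\in(0,1/2)$, $\gamma\in(0,1]$, $D\geq1$ and an integer $m\geq1$. An \emph{estimator} $\mathscr{L}$ is a procedure which receives $n$,
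$y_{1:n}$ and $m$ pairs and returns a tractable density $\widehat a$. The probabilities in the two assumptions refer to the HMM.

\begin{hypA}
For each $n\leq T$, $\ \Pb\big(g_n(Y_n|X_n)>Dc_n\big)\leq\delta$.
\end{hypA}
\begin{hypA}
For each $n<T$, the following holds for $y_{1:n}$ in a set of probability at least $1-\delta$. If $\nu$ is any probability density with $\nu\leq\rho_n/\delta$, and
$\mathscr{L}$ is given $m$ independent draws from $\nu$, then
$$
\E\int\min\{\nu(z),\widehat a(z)\}\,dz\geq\gamma .
$$
\end{hypA}
For observations in a finite set $\mathsf{Y}$, (A1) holds with $D=|\mathsf{Y}|/\delta$. Assumption (A2) asks only for a total
variation error of at most $1-\gamma$, where $\gamma$ may be polynomially small. It concerns parts of the true law $\rho_n$ and says nothing about the
laws obtained by propagating an approximation.

The algorithm uses the constants
$$
R=\Big\lceil\frac{8}{\gamma}\log\frac1\delta\Big\rceil,\qquad \Lambda=\frac{16(R+1)}{\gamma\delta^3},\qquad A=\frac{\Lambda T^2}{\delta^2},\qquad M=\frac{2AD}{\delta},
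$$
$$
N=\lceil 2AT\rceil,\qquad S=\Big\lceil\frac{8MR}{\delta^2}\Big\rceil,\qquad J=\Big\lceil\frac{16mM}{\delta^3}\Big\rceil .
$$
Every run of the backward filter uses fresh random numbers. For $t=1,\dots,T$ do the following.
\begin{itemize}
\item{Step 1: Draw $x^1,\dots,x^S$ independently from $\xi_t$, run the backward filter from each, and set
$$
\widehat Z_t=\frac1S\sum_{i=1}^Sw_t(x^i).
$$
If $t=T$, stop. If $\widehat Z_t=0$, set $a_t=a_t^0$ and go to the next $t$.}
\item{Step 2: For $r=1,\dots,R$, make $J$ independent trials of the following form.
\begin{enumerate}
\item[(a)] Draw $z=(x,x')$ from $h_t$, run the filter once from $x$, and keep $z$ with probability $\min\{1,\delta w_t(x)/(2M\widehat Z_t)\}$.
\item[(b)] For each $j\in\{1,\dots,r-1\}$, let $b$ be $h_t(z)$ times the average of $S$ new copies of $w_t(x)$, and discard $z$ if
$b\leq 8\widehat Z_t\,a_t^j(z)/(\gamma\delta)$.
\end{enumerate}
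If at least $m$ pairs survive, let $a_t^r$ be the output of $\mathscr{L}$ on the first $m$. Otherwise set $a_t^r=a_t^0$.}
\item{Step 3: Set $a_t=(a_t^0+a_t^1+\dots+a_t^R)/(R+1)$.}
\end{itemize}
Part (a) is rejection sampling from a part of $\rho_t$. Part (b) removes the pairs which the earlier components already cover, so that
the next component is fitted to the remainder. To obtain a path $\widehat X_{1:t}$, select one of the runs in Step 1 in proportion to $w_t(x^i)$
and take its path (any path, if $\widehat Z_t=0$).

\subsection{Unbiasedness and Error Bound}

We count as one operation an arithmetic step, or one evaluation or simulation involving $f_n$, $g_n$ or a component $a_n^r$. The notation $\widetilde{\mathcal{O}}$
hides logarithmic factors.

\begin{theorem}\label{theo:main}
The algorithm makes at most $TR$ calls to $\mathscr{L}$ and $\widetilde{\mathcal{O}}(mD^2T^9\gamma^{-10}\delta^{-22})$ other operations. For every data
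sequence and every $t\leq T$, the estimate $\widehat Z_t$ is non-negative, uses only $y_{1:t}$, and satisfies
$$
\E[\widehat Z_t]=p(y_{1:t}).
$$
Suppose further that the data are generated by the model and that (A1) and (A2) hold. Then for every $t\leq T$
$$
\E\bigg|\frac{\widehat Z_t}{p(Y_{1:t})}-1\bigg|\leq 26\,t\,\delta ,
$$
where the expectation is over the data and the algorithm. Moreover, the total variation distance between the laws of $\widehat X_{1:t}$ and $X_{1:t}$ given
$Y_{1:t}$ has expectation at most $13\,t\,\delta$.
\end{theorem}

\begin{rem}
Each $a_n$ may be wrong by a polynomial factor, so the path law assembled from the fits may be wrong by a factor exponential in $T$. The proof
shows why this does no harm. The backward weights remove any mass that the earlier fits have invented, so $\mathscr{L}$ only ever
sees a part of the true $\rho_t$. The factor $\Lambda$ by which $a_t$ may fall short of $\rho_t$ is therefore the same for all $t$. Mass that the fits have lost
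need not be recovered, but for data from the model it is charged only once.
\end{rem}

\begin{rem}
Suppose that the data have another law $\Pb'$, whose density with respect to the model exceeds $B$ with $\Pb'$-probability at most $\beta$. Markov's inequality gives
$\Pb'(|\widehat Z_T/Z_T-1|>u)\leq\beta+26BT\delta/u$.
\end{rem}

\begin{rem}
Since the estimate is unbiased for all data, it gives an exact particle marginal Metropolis--Hastings algorithm \cite{adh}. Let the model depend
on a parameter $\theta$ drawn from its prior, let (A1) and (A2) hold for each $\theta$ with the same constants, and put $\varepsilon=26T\delta$. The bound
of the theorem then holds on average under the posterior. For non-negative numbers we have
$\min(uv,u'v')\geq\min(u,u')-u|v-1|-u'|v'-1|$. Integrating this shows that the stationary acceptance rate is, on average over the data, at most
$2\varepsilon$ below that of the chain which uses the exact likelihood.
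\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Gaussian, Tree-Structured and Finite Classes}

For the following classes, (A2) is satisfied by maximum likelihood or a smoothed version of it.

\begin{cor}\label{cor:classes}
Let the data be generated by the model, let $\mathcal{A}_n$ be a class of densities on pairs, and suppose that for all $n$
\begin{equation}\label{eq:chi}
\E\Big[\inf_{a\in\mathcal{A}_n}\int\frac{\rho_n^2}{a}\,dz\Big]\leq C,\qquad \E\Big[\frac{g_n(Y_n|X_n)}{c_n}\Big]\leq C .
\end{equation}
For $\varepsilon\in(0,1)$ there is a non-negative unbiased estimate with $\E|\widehat Z_T/Z_T-1|\leq\varepsilon$ and the following cost.
\begin{enumerate}
\item{If the state space is $\mathbb{R}^d$ and $\mathcal{A}_n$ consists of the Gaussian densities, the time is polynomial in $d,T,C$ and $1/\varepsilon$.}
\item{If each coordinate takes at most $s$ values and $\mathcal{A}_n$ consists of the laws which are Markov with respect to some tree on the coordinates of the pair,
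the time is polynomial in $d,s,T,C$ and $1/\varepsilon$.}
\item{If $\mathcal{A}_n$ is any class of at most $2^k$ tractable densities, the numbers of operations and of maximum likelihood fits over $\mathcal{A}_n$ are
polynomial in $k,T,C$ and $1/\varepsilon$.}
\end{enumerate}
In the first two cases, time means arithmetic steps, elementary random draws and calls to $f_n$ and $g_n$, and it includes the fitting.
\end{cor}

The constant $C$ need not be close to $1$. For instance, take a non-degenerate linear Gaussian model of any dimension, stable or not. Adjoin an independent
non-linear model whose initial and transition densities are at most $\kappa$ times a fixed Gaussian density, and whose observation density varies with the state
by at most a factor $\kappa$. Then apply an unknown invertible linear map to the joint state. The first condition in \eqref{eq:chi} holds with $C=\kappa^3$.
The third case of the corollary covers any tractable family described by $k$ bits. For such a family, the only part of the computation that may fail
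to be polynomial is the fitting itself.

\subsection{Lattice Models}

Local particle filters avoid the curse of dimension when the dynamics are local and mix strongly \cite{rvh}. On a line of sites, a property of the
filter at each fixed time is enough. Write $U_i=(X_n(i),X_{n+1}(i))$ for the pair at site $i$, and $I(\cdot\,;\cdot|\cdot)$ for conditional mutual information.

\begin{cor}\label{cor:lattice}
Let the data be generated by the model, and let each coordinate of the state and each observation take at most $s$ values. Suppose that, for some $C\geq 1$ and $\ell>0$
and all $n$, $i$ and $k\geq1$,
$$
I\big(U_{1:i}\,;\,U_{i+k+1:d}\,\big|\,U_{i+1:i+k},\,Y_{1:n}\big)\leq Ce^{-k/\ell}.
$$
Then, for fixed $s$ and $\ell$, a non-negative unbiased estimate with $\E|\widehat Z_T/Z_T-1|\leq\varepsilon$ can be computed in time polynomial in $d,T,C$ and $1/\varepsilon$.
\end{cor}

The condition allows long-range correlation in space, and it does not require the dynamics to be local or to forget. If all the sites are observed at once,
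they are read one at a time, and the condition is then needed for the intermediate filters as well.

\subsection{Necessity of the Ingredients}

Here an algorithm is told a family of models. It has access to the actual member only through \emph{calls}, that is, evaluations or simulations
of $f_n$ and $g_n$ at points of its choice.

\begin{prop}\label{prop:lower}
Let $d\geq2$ be even. In each case below there is a family of models with at most $d+1$ binary coordinates and $T\leq d+2$ binary observations, for which every
algorithm that makes at most $2^{d/2-1}$ calls has $\E|\widehat Z_T/Z_T-1|\geq1/5$ on some member.
\begin{enumerate}
\item{The data come from the model and, for every $\delta$, (A1) and (A2) hold with $D=2$, $m=1$ and $\gamma=\delta/2$. The algorithm is not allowed to call $f_n$ or $g_n$
after it has read $y_{n+d/2}$.}
\item{The data come from the model, (A1) holds with $D=2$, and every filter and predictor is at most twice a known product law. Nothing is assumed about the pair laws.}
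\item{For every $\delta$, the requirements of (A1) and (A2) hold for all states and all data with $D=3$, $m=1$ and $\gamma=\delta/8$. The data are a fixed sequence.}
\end{enumerate}
In the first and third cases, one estimator $\mathscr{L}$ serves the whole family.
\end{prop}

The first case applies to particle filters with arbitrary proposals, to ensemble and projection filters, and to their fixed-lag versions, as long as they do not return to
old model densities. On the same family, Theorem \ref{theo:main} gives a cost polynomial in $d$ and $1/\varepsilon$.

\section{Discussion}\label{sec:discussion}

We have shown that the programme suggested in \cite{pj}, of learning the $\xi_n$ and relying on the backward filter, can be carried out at polynomial cost without any mixing.
It requires data from the model, observations of bounded information, and an estimator that fits parts of the true pair laws roughly. The essential change
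is that the backward filter also supplies the samples from which the next density is learned.

Several questions remain. We have not tried to reduce the exponents in Theorem \ref{theo:main}, and with the stated constants the algorithm is not practical.
The error is controlled in $\mathbb{L}_1$ and on average over the data; we do not bound the variance. Finally, (A2) is a property of the model which has to be
established separately. The theorem turns any such approximation result for the true filter into an algorithm.

\appendix

\section{Proof of the Error Bound}

Let $(X_{1:T+1},Y_{1:T})$ be drawn from the model, independently of the random numbers of the algorithm. Let $\mathscr{F}_t$ be generated by $Y_{1:t}$
and $a_1,\dots,a_{t-1}$. The fit $a_n$ is a function of $Y_{1:n}$ and those random numbers. Hence the law of $X_{1:t+1}$ given $\mathscr{F}_t$ is its law given $Y_{1:t}$.
Almost surely, $c_n$, $\alpha_n(X_n)$ and $\rho_n(X_n,X_{n+1})$ are positive and finite. Define
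$$
Q_n(x,x')=g_n(Y_n|x)f_{n+1}(x'|x)/c_n,\qquad(\xi Q_n)(x')=\int\xi(x)Q_n(x,x')\,dx ,
$$
so that $\rho_n(x,x')=\alpha_n(x)Q_n(x,x')$ and $\alpha_{n+1}=\alpha_nQ_n$.

We use the following fact about SMC with multinomial resampling \cite[Section 4]{adh}. Reweight the joint law of the particles and the selected path by
the estimate of the normalizing constant, divided by its mean. Then the selected path has exactly the target law. Given this path, and up to relabelling, the particles form
a \emph{conditional filter}: one particle follows the path, and the other $N-1$ select their parents among all $N$ particles and move as usual.
For the filter started from $x$ at time $t$, the target is the law of $X_{1:t-1}$ given $X_t=x$ and $Y_{1:t}$.

Let $w_t^*$ be the output of the conditional filter which starts from $X_t$ and follows the hidden path $X_{t-1},\dots,X_1$, run with independent random
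numbers. It is used only in the analysis. By the fact above and \eqref{eq:unbiased}, for $\varphi\geq0$,
\begin{equation}\label{eq:bias}
\E\big[\varphi((X_t,X_{t+1}),w_t^*)\,\big|\,\mathscr{F}_t\big]=\int h_t(z)\,\E\Big[\frac{w_t(x)}{Z_t}\,\varphi(z,w_t(x))\,\Big|\,\mathscr{F}_t\Big]dz .
\end{equation}
Finally, define the events
$$
B_n=\big\{\rho_n(X_n,X_{n+1})>\Lambda\,a_n(X_n,X_{n+1})\big\},\qquad H_t=(B_1\cup\dots\cup B_{t-1})^c .
$$

\begin{proof}[Proof of Theorem \ref{theo:main}]
At each time there are $\mathcal{O}(R^2JS)$ runs of the filter. A run makes at most $TN$ particle moves, and a move costs $\widetilde{\mathcal{O}}(R)$ operations.
The total is $\widetilde{\mathcal{O}}(T^2R^3JSN)$, which is the stated bound. For any data and any earlier fits,
$\xi_t(x)\E[w_t(x)]=p(x_t=x,y_{1:t})$. Integrating over $x$ gives the unbiasedness.

Now assume (A1) and (A2). By Lemmas \ref{lem:filter} and \ref{lem:boost} below, for $t<T$,
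$$
\Pb(H_t\cap B_t)\leq\Pb(H_t,\ w_t^*>MZ_t)+\Pb(B_t,\ w_t^*\leq MZ_t)\leq13\delta .
$$
Summing over the first failure gives $\Pb(H_t^c)\leq13(t-1)\delta$. Another use of Lemma \ref{lem:filter} gives
$$
\Pb(w_t^*>MZ_t)\leq13(t-1)\delta+4\delta,\qquad t\leq T .
$$
Given $\mathscr{F}_t$, the ratio $\widehat Z_t/Z_t$ is the average of $S$ independent copies of a variable $\bar w\geq0$ of mean one. By \eqref{eq:bias}, the
part $\bar w\I\{\bar w>M\}$ has mean $\Pb(w_t^*>MZ_t|\mathscr{F}_t)$. The part $\bar w\I\{\bar w\leq M\}$ has variance at most $M$. Therefore
$$
\E|\widehat Z_t/Z_t-1|\leq2\,\Pb(w_t^*>MZ_t)+\sqrt{M/S}\leq26(t-1)\delta+8\delta+\delta\leq26t\delta .
$$
For the paths, the fact from \cite{adh} gives $\E[(\widehat Z_t/Z_t)\varphi(\widehat X_{1:t})|Y_{1:t}]=\E[\varphi(X_{1:t})|Y_{1:t}]$. Since
$1-\widehat Z_t/Z_t$ has conditional mean zero, for $0\leq\varphi\leq1$ we obtain
$$
\big|\E[\varphi(\widehat X_{1:t})-\varphi(X_{1:t})\,|\,Y_{1:t}]\big|
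=\big|\E[(1-\widehat Z_t/Z_t)(\varphi(\widehat X_{1:t})-\tfrac12)\,|\,Y_{1:t}]\big|\leq\tfrac12\E\big[|1-\widehat Z_t/Z_t|\,\big|\,Y_{1:t}\big].
$$
Take the supremum over $\varphi$ and then the expectation.
\end{proof}

The first lemma says that the backward filter works along hidden paths which the fits cover. It does not matter where else the fits put their mass.

\begin{lem}\label{lem:filter}
Assume (A1). Then $\Pb(H_t,\ w_t^*>MZ_t)\leq4\delta$ for $t\leq T$.
\end{lem}

\begin{proof}
For $t=1$ this follows from (A1), since $M\geq D$. Let $t\geq2$. For $1\leq k\leq j\leq t$ define
$$
V_{k,j}=\frac{(\xi_kQ_k\cdots Q_{j-1})(X_j)}{\alpha_j(X_j)},\qquad
V'=\frac{q_{t-1}(X_{t-1}|X_t)}{\rho_{t-1}(X_{t-1},X_t)/\alpha_t(X_t)} .
$$
Condition on $Y_{1:k-1}$ and $\xi_k$. After multiplication by $c_k\cdots c_{j-1}$, the denominator of $V_{k,j}$ is the conditional density of $(Y_{k:j-1},X_j)$.
The numerator becomes the density that these variables would have if $X_k$ were drawn from $\xi_k$. So $V_{k,j}$ is a likelihood ratio and $\E[V_{k,j}]\leq1$.
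Similarly, the denominator of $V'$ is the density of $X_{t-1}$ given $X_t$, $Y_{1:t-1}$ and $a_{t-1}$, so $\E[V']\leq1$. By Markov's inequality and (A1), the event
$$
G=\Big\{\max_{k\leq j\leq t}V_{k,j}\leq T^2/\delta,\quad V'\leq1/\delta,\quad g_t(Y_t|X_t)\leq Dc_t\Big\}
$$
has probability at least $1-3\delta$.

Condition from now on upon $\mathscr{F}_t$ and $X_{1:t}$, which determine $G$ and $H_t$, and suppose that both events occur. For the conditional filter, define the measures
$$
\Gamma_t(\varphi)=\varphi(X_t),\qquad\Gamma_n(\varphi)=\Gamma_{n+1}(1)\,\frac1N\sum_{i=1}^N\frac{W_n^i}{c_n}\varphi(x_n^i),\quad n<t .
$$
Then $w_t^*/Z_t=\Gamma_1(1)\,g_t(Y_t|X_t)/c_t$, and the free particles at time $n$ draw their parents from $\Gamma_{n+1}/\Gamma_{n+1}(1)$. Put
$$
(P_n\varphi)(x')=\frac{((\xi_n\varphi)Q_n)(x')}{\xi_{n+1}(x')},\qquad
\overline{W}_n=\frac{\xi_n(X_n)}{\alpha_n(X_n)}\,\frac{\rho_n(X_n,X_{n+1})}{a_n(X_n,X_{n+1})} .
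$$
Here $\overline{W}_n$ is the weight, divided by $c_n$, of the particle which follows the hidden path. Separating this particle from the others gives, for $\varphi\geq0$,
\begin{equation}\label{eq:step}
\E[\Gamma_n(\varphi)]\leq\E[\Gamma_{n+1}(P_n\varphi)]+\frac1N\,\E[\Gamma_{n+1}(1)]\,\overline{W}_n\,\varphi(X_n).
\end{equation}
Let $L_{k,k}=1$ and $L_{k,j+1}=P_jL_{k,j}$, so that $\xi_jL_{k,j}=\xi_kQ_k\cdots Q_{j-1}$. Write $e_k=\E[\Gamma_k(1)]$. Applying \eqref{eq:step} with $n=j$ and
$\varphi=L_{k,j}$, for $j=k,\dots,t-1$, yields
$$
e_k\leq L_{k,t}(X_t)+\frac1N\sum_{j=k}^{t-1}e_{j+1}\,\overline{W}_j\,L_{k,j}(X_j).
$$
On $G\cap H_t$ we have
$$
\overline{W}_jL_{k,j}(X_j)=V_{k,j}\,\frac{\rho_j}{a_j}(X_j,X_{j+1})\leq A,\qquad
L_{k,t}(X_t)=V_{k,t}\,V'\,\frac{\rho_{t-1}}{a_{t-1}}(X_{t-1},X_t)\leq A .
$$
Since $e_t=1$ and $N\geq2AT$, downward induction on $k$ gives $e_k\leq A+2A^2T/N\leq2A$. Thus $w_t^*/Z_t$ has conditional mean at most $2AD=\delta M$ on
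$G\cap H_t$. Markov's inequality gives $\Pb(G\cap H_t,\ w_t^*>MZ_t)\leq\delta$.
\end{proof}

The second lemma says that the new fit covers the pairs at which the filter works. Although $M$ is much larger than $\Lambda$, it affects only the number of runs
that are needed. This is what allows the two lemmas to be alternated without any growth of the constants.

\begin{lem}\label{lem:boost}
Assume (A2). Then $\Pb(B_t,\ w_t^*\leq MZ_t)\leq9\delta$ for $t<T$.
\end{lem}

\begin{proof}
Condition on $\mathscr{F}_t$ and drop the index $t$. Write $\bar w=w(x)/Z$ and
$$
\rho^M(z)=h(z)\,\E[\bar w\I\{\bar w\leq M\}]\leq\rho(z).
$$
The random numbers used to construct $a$ are independent of the hidden path and of $w^*$. By \eqref{eq:bias}, the conditional probability of the event in the lemma is
$$
\Delta=\E\int\rho^M(z)\,\I\{\rho(z)>\Lambda a(z)\}\,dz .
$$
It suffices to prove that $\Delta\leq8\delta$ when $Y_{1:t}$ lies in the set in (A2). We may suppose that $\int\rho^M>\delta$. We use the following form of Chebyshev's inequality:
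if a variable in $[0,M]$ has mean $v\geq\delta$, then
\begin{equation}\label{eq:cheb}
\Pb\big(\text{the average of $S$ independent copies is at most }v/2\big)\leq\frac{4M}{Sv}\leq\frac{\delta}{2R}.
\end{equation}

\emph{The scale.} Markov's inequality, and \eqref{eq:cheb} applied to $\bar w\I\{\bar w\leq M\}$ with $x\sim\xi$, show that
\begin{equation}\label{eq:scale}
\delta/2\leq\widehat Z/Z\leq1/\delta
\end{equation}
with probability at least $1-2\delta$. Condition on such a value of $\widehat Z$, and put $\tau=2M\widehat Z/(\delta Z)\in[M,2M/\delta^2]$.

\emph{The surviving pairs.} Let $p_j(z)$ be the probability that the $j$th test in Step 2(b) discards $z$. Given the earlier rounds, a trial of round $r$ leaves a surviving pair
with sub-probability density $\nu_r/\tau$, where
$$
\nu_1(z)=h(z)\,\E[\min(\bar w,\tau)],\qquad\nu_{r+1}=(1-p_r)\,\nu_r .
$$
Note that $\rho^M\leq\nu_1\leq\rho$. Put $\mu_r=\int\nu_r$.

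\emph{Each round removes mass.} Suppose that $\mu_r\geq\delta$. The number of survivors in round $r$ is binomial with mean $J\mu_r/\tau\geq8m$. By Chebyshev's inequality it is
at least $m$ with probability at least $1/2$. Given this, the first $m$ survivors are independent draws from $\nu=\nu_r/\mu_r\leq\rho/\delta$, so (A2) applies. Let
$F=\{a^r\geq\gamma\rho/2\}$. Since
$$
\int\min(\nu,a^r)\leq\nu(F)+\int_{F^c}a^r\leq\nu(F)+\gamma/2 ,
$$
the conditional mean of $\nu(F)$ is at least $\gamma/2$. For $z\in F$, \eqref{eq:scale} shows that the threshold $8\widehat Za^r(z)/(\gamma\delta)$ is at least $2Z\rho(z)$.
The statistic $b$ has mean $Z\rho(z)$ by \eqref{eq:unbiased}, so $p_r(z)\geq1/2$. Altogether, the conditional mean of $\mu_{r+1}$ is at most $(1-\gamma/8)\mu_r$ whenever
$\mu_r\geq\delta$. The sequence $\mu_r$ is non-increasing and $\mu_1\leq1$, so
$$
\E[\mu_{R+1}\I\{\mu_{R+1}\geq\delta\}]\leq(1-\gamma/8)^R\leq\delta,\qquad\text{and hence}\qquad\E[\mu_{R+1}]\leq2\delta .
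$$

\emph{Uncovered pairs are seldom removed.} The set where $\rho^M<\delta\rho$ or $\rho^M<\delta h$ has $\rho^M$-mass at most $2\delta$. Let $z$ lie outside it and satisfy
$\rho(z)>\Lambda a(z)$. For every $r$, since $a^r\leq(R+1)a$,
$$
\frac{8\widehat Za^r(z)}{\gamma\delta}\leq\frac{8Z(R+1)\rho(z)}{\gamma\delta^2\Lambda}=\frac{Z\delta\rho(z)}{2}\leq\frac{Z\rho^M(z)}{2}.
$$
Now $b/(Zh(z))$ is at least an average of $S$ copies of $\bar w\I\{\bar w\leq M\}$, whose mean is $\rho^M(z)/h(z)\geq\delta$. So \eqref{eq:cheb} gives $p_r(z)\leq1/(2R)$ for
every $r$. It follows that $\nu_{R+1}(z)\geq\nu_1(z)/2\geq\rho^M(z)/2$. Therefore
$$
\int\rho^M\,\I\{\rho>\Lambda a\}\leq2\delta+2\mu_{R+1},
$$
and the right side has mean at most $6\delta$. Adding $2\delta$ for the failure of \eqref{eq:scale} gives $\Delta\leq8\delta$.
\end{proof}

\section{Proofs for the Examples}

We write $\KL$ for the Kullback--Leibler divergence. The inequalities of Le Cam and of Bretagnolle and Huber \cite[Lemmas 2.3 and 2.6]{tsybakov} state that
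\begin{equation}\label{eq:overlap}
\int\min(\nu,a)\geq\frac12\Big(\int\sqrt{\nu a}\Big)^2,\qquad\int\min(\nu,a)\geq\frac12e^{-\KL(\nu\|a)} .
\end{equation}
The three estimates below are standard in kind; see \cite{bgpv} for trees and \cite{ws} for maximum likelihood.

\begin{proof}[Proof of Corollary \ref{cor:classes}]
Take $\delta=\varepsilon/(26T)$ and $D=C/\delta$, so that (A1) holds by Markov's inequality. With probability at least $1-\delta$, some $a\in\mathcal{A}_n$ has
$\int\rho_n^2/a\leq2C/\delta$. Then every probability density $\nu\leq\rho_n/\delta$ satisfies
$$
\int\nu^2/a\leq K:=2C/\delta^3,\qquad\text{and so}\qquad\KL(\nu\|a)\leq\log K
$$
by Jensen's inequality. We show in each case that (A2) holds with $\gamma=1/(30K)$ and polynomial $m$. Theorem \ref{theo:main} then gives the result. Let $p\leq2d$ be the number of
coordinates of a pair.

\emph{1.} Let $\widehat a$ be the Gaussian with the sample mean and covariance, or $a_n^0$ if that covariance is singular. By affine equivariance we may take $a$ to be standard.
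The Cauchy--Schwarz inequality gives $\int\nu\varphi\leq(K\int a\varphi^2)^{1/2}$. Hence $\int\nu|z|^4\leq\sqrt{105K}\,p^2$. Also, every slab of half-width $1/(4K)$ has $\nu$-mass at most $1/2$,
so all eigenvalues of the covariance of $\nu$ are at least $1/(32K^2)$. In coordinates in which $\nu$ has mean zero and identity covariance, its fourth moment is therefore
$\mathcal{O}(K^5p^2)$. Take $m$ to be a large enough multiple of $K^5p^2$. By Chebyshev's inequality, with probability at least $1/2$, the sample mean and covariance in these coordinates are within $1/4$ of
their true values, in the Euclidean and Frobenius norms. On this event $\KL(\bar a\|\widehat a)\leq1$, where $\bar a$ is the Gaussian with the mean and covariance of $\nu$.

For every Gaussian $a'$ the function $\log(\bar a/a')$ is quadratic, so $\KL(\nu\|a')=\KL(\nu\|\bar a)+\KL(\bar a\|a')$. Taking $a'=a$ and then $a'=\widehat a$ gives
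$\KL(\nu\|\widehat a)\leq\log K+1$. By \eqref{eq:overlap}, the expected overlap is at least $1/(4eK)$.

\emph{2.} We may suppose that $s\geq2$. We show that for \emph{every} law $\nu$ of $p$ variables with at most $s$ values each, a sample of size polynomial in $p$ and $s$ gives
\begin{equation}\label{eq:tree}
\KL(\nu\|\widehat a)\leq\min_{a'\text{ a tree law}}\KL(\nu\|a')+1
\end{equation}
with probability at least $1/2$. The conclusion then follows from \eqref{eq:overlap} as before.

Let $\eta=(18ps)^{-2}$, and let $\nu'$ be the mixture of the empirical law and the uniform law, with weight $\eta$ on the latter. Let $\widehat a$ be the tree law which maximizes
$\int\nu'\log\widehat a$. By \cite{cl} it is found by a spanning tree computation, and its root marginal and its conditionals are those of $\nu'$. These are all at least $\eta/s^2$.
By Hoeffding's inequality, a sample of size $m=\mathcal{O}(s^4\eta^{-2}\log(ps))$ ensures, with probability at least $1/2$, that all marginals of $\nu'$ on one or two variables are within $3\eta$
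of those of $\nu$ in $\mathbb{L}_1$. Then
$$
-\int\nu\log\widehat a\leq-\int\nu'\log\widehat a+3\eta p\log(s^2/\eta).
$$
The first term on the right is the minimum, over rooted trees, of a sum of $p$ conditional entropies under $\nu'$. Two laws on at most $s^2$ points at $\mathbb{L}_1$ distance $u\leq1/2$ have entropies within
$u\log(s^2/u)$ of each other \cite[Theorem 17.3.3]{ct}. So replacing $\nu'$ by $\nu$ changes this minimum by at most $6\eta p\log(s^2/\eta)$. The total error is at most
$9\eta p\log(s^2/\eta)\leq18ps\sqrt\eta=1$, which proves \eqref{eq:tree}. Tree laws are tractable in polynomial time by the sum-product algorithm.

\emph{3.} Let $m=\lceil\log|\mathcal{A}_n|\rceil+3$, and let $\widehat a$ maximize the likelihood of the sample $z_1,\dots,z_m$. The product $\prod_i(\nu/a)(z_i)$ has mean at most $K^m$. So, with probability
at least $3/4$,
$$
\prod_i\sqrt{(\widehat a/\nu)(z_i)}\geq\prod_i\sqrt{(a/\nu)(z_i)}\geq K^{-m/2}/2 .
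$$
If a fixed $a'$ has $\int\sqrt{\nu a'}\leq1/(e\sqrt K)$, then by Markov's inequality its product reaches this level with probability at most $2e^{-m}$. Since $2|\mathcal{A}_n|e^{-m}\leq1/4$,
we have $\int\sqrt{\nu\widehat a}>1/(e\sqrt K)$ with probability at least $1/2$. By \eqref{eq:overlap}, the expected overlap is at least $1/(4e^2K)\geq1/(30K)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lattice}]
Take $\delta=\varepsilon/(26T)$ and $D=s/\delta$. Divide the sites into consecutive blocks of length $k=\lceil\ell\log(Cd/\delta^2)\rceil$, the last one possibly shorter. Let $a$ be the Markov
chain of blocks which agrees with $\rho_n$ on each two adjacent blocks. By the chain rule, $\KL(\rho_n\|a)$ is the sum, over the blocks, of the information between a block and the earlier ones
given its predecessor. Hence $\E[\KL(\rho_n\|a)]\leq dCe^{-k/\ell}\leq\delta^2$, and $\KL(\rho_n\|a)\leq\delta$ with probability at least $1-\delta$.

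Since $u\log^+(u/e)\leq u\log u-u+1$, on this event every probability density $\nu\leq\rho_n/\delta$ satisfies
$$
\KL(\nu\|a)\leq\log\frac1\delta+1+\frac1\delta\int\rho_n\log^+\frac{\rho_n}{ea}\leq\log\frac1\delta+1+\frac{\KL(\rho_n\|a)}{\delta}\leq\log\frac1\delta+2 .
$$
Apply \eqref{eq:tree} with the blocks as the variables. A block takes at most $s^{2k}\leq s^2(Cd/\delta^2)^{2\ell\log s}$ values. By \eqref{eq:overlap}, (A2) holds with $\gamma=\delta/(4e^3)$ and polynomial $m$.
Fixing $x'$ restricts each block separately, so the fitted laws are again tractable by the sum-product algorithm.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
\emph{1.} Let $V$ be uniform on $\{0,1\}^d$, and index the family by the functions $\phi:\{0,1\}^d\to\{0,1\}$. The state is $(V,\phi(V))$ and never moves. For $n\leq d$, $Y_n$ is the $n$th
coordinate. The observation $Y_{d+1}$ is the last coordinate, flipped with probability $1/4$. Then (A1) holds with $D=2$. For $n\leq d$, let $\mathscr{L}$ return the uniform law $\widehat a$ on the states which begin with $y_{1:n}$.
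Since $\rho_n\leq2\widehat a$, we have $\min(\nu,\widehat a)\geq\delta\nu/2$, which is (A2).

Choose $\phi$ uniformly at random. Only calls to $f_1$ depend on $\phi$, and each reveals it at no more than one point. These calls are made before the last $d/2$ bits of $V$ are read. So with probability
at least $1/2$ they do not reveal $\phi(V)$. In that case the flip is independent of all that the algorithm sees. Now $2^dZ_T$ equals $3/4$ without a flip and $1/4$ with one. If
$2^d\widehat Z_T=u$, the conditional error is $|u-3/4|+|u-1/4|\geq1/2$. The average error over $\phi$ is thus at least $1/4$.

\emph{2.} Index the family by $\phi$ and a permutation $\sigma$ of $\{0,1\}^d$. Let $X_1=(V,0)$, let $Y_1$ be constant, and let the first transition send $(v,\cdot)$ to $(\sigma(v),\phi(v))$. From then on the
state rests and is observed as in case 1. Each filter and predictor is at most twice a known product law. Choose $\sigma$ and $\phi$ uniformly. A call to $f_2$ reveals at most $(\sigma(v),\phi(v))$ for
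one $v$. Given $\sigma(V)$, the chance that $q$ calls include $v=V$ is at most $q2^{-d}\leq1/2$. Conclude as before.

\emph{3.} The state is uniform on $\{0,1\}^d$ and never moves. Given the state, the $T=d$ observations are independent Bernoulli$(1/4)$ variables, except at one marked state, where they are
Bernoulli$(3/4)$. The family consists of all choices of the mark and of the model with no mark. Always $g_n\leq3c_n$. Let $\mathscr{L}$ return the equal mixture of the uniform law and the point mass at its
sample. If $\nu$ gives the mark a mass of at least $1/2$, the expected overlap is at least $1/4$. Otherwise, note that $\nu\leq2^{1-d}/\delta\leq4\widehat a/\delta$ away from the mark, so the overlap is at least $\delta/8$.

Let every observation equal $1$. The likelihood is $Z^0=4^{-d}$ without a mark and $Z^1=Z^0(1-2^{-d}+(3/2)^d)\geq3Z^0$ with one. Let $\epsilon_0$ be the error without a mark and $\epsilon_1$ the average error for a
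uniform mark. Any run on the unmarked model misses a uniform mark with probability at least $1/2$. Hence, with $\E_0$ the expectation for the unmarked model,
$$
\epsilon_0+2\epsilon_1\geq\E_0\big[|\widehat Z_T/Z^0-1|+|\widehat Z_T/Z^1-1|\big]\geq(Z^1-Z^0)/Z^1\geq2/3 .
$$
So one of the two errors is at least $2/9>1/5$.
\end{proof}

\end{document}
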